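\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[A short solution of a debt reduction problem]
{A short solution of a government debt reduction problem:
a tangent-line approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the explicit solution, due to Ceci and Semerari, of a
stochastic control problem for the debt-to-GDP ratio. Fiscal policy is bounded
and acts linearly on growth with a multiplier in $(0,1)$. The running cost is a
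positive power of the ratio plus a positive multiple of the surplus, and the
discount rate is large enough for a permanent maximal deficit to have finite
cost. The inequality $e^z\ge 1+z$ shows that some threshold rule is optimal
among all policies. The threshold is then the only critical point of a sum of
two powers. The proof uses no Hamilton--Jacobi--Bellman equation, verification
theorem or second-order smooth fit, and no a priori property of the value
function. Two constants in the original formulas are misstated, and we prove the
result with their correct values.
\end{abstract}

\maketitle

\section{Introduction}

A government that wants to lower its debt-to-GDP ratio must weigh the burden of
the debt against the cost of running a surplus, and it must do so under
uncertainty. Cadenillas and Huam\'an-Aguilar \cite{CH}, Ferrari \cite{F}, and
Ferrari and Rodosthenous \cite{FR} treat this trade-off as a stochastic control
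problem. Brachetta and Ceci \cite{BC} let fiscal policy affect growth as well as
debt, and Ceci and Semerari \cite{CS} add a cost proportional to the surplus.
The main result of the last paper, \cite[Proposition 3.6]{CS}, concerns a linear
growth response with multiplier $0<\alpha<1$, a debt cost $Cx^m$ with $m\ge2$,
and a sufficiently large discount rate. It gives the value function in closed
form, and states that the maximal deficit is optimal below an explicit threshold
and the maximal surplus above it.

The argument in \cite{CS} starts from growth, monotonicity and convexity
properties of the value function. These are used to split the
Hamilton--Jacobi--Bellman (HJB) equation into two linear equations and to select
among their solutions. Three pasting conditions then produce a $C^2$ candidate,
whose optimality rests on a verification theorem adapted from \cite{BC}. To
apply that theorem one must also know that the threshold rule minimizes the
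Hamiltonian of the candidate at every point.

In the logarithm of the ratio, this is a bounded-velocity problem of the kind
studied by Bene\v{s}, Shepp and Witsenhausen \cite{BSW}. The closest general
results are those of Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY}
and of Noba, P\'erez and Yamazaki \cite{NPY}, who prove the optimality of
threshold rules in L\'evy models with convex running cost. They assume
polynomial growth, which the cost $Ce^{my}$ does not have. Both papers derive a
probabilistic formula for the derivative of the candidate value function and
conclude by a verification lemma.

We prove the result of \cite{CS} by comparing policies directly. The ratio is
the exponential of an affine functional of the policy, so $e^z\ge1+z$ bounds the
extra cost of any deviation from a threshold rule below by a linear functional
of the deviation. By scaling, the threshold can be placed so that this
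functional is nonnegative. Once some threshold is known to be optimal, one
differentiation locates it. This removes the preliminary study of the value
function, the HJB equation, the verification theorem and the second-order
pasting, and it does not require the derivative formula of \cite{HPY,NPY}. The
proof covers every $m>0$, provided that the permanent maximal deficit has finite
cost, a condition implied by the hypotheses of \cite{CS}. The constants
$\zeta_1,\zeta_2$ printed in \cite{CS} contain a slip that has to be corrected
for the statement to hold (Remark \ref{rem:zeta}). With that correction our
formulas are exactly theirs.

The individual ideas are known. The tangent-line comparison is the classical
sufficiency argument of the stochastic maximum principle for linear-convex
problems; see Cadenillas and Karatzas \cite{CK}, and Haussmann \cite{H} for
examples solved by the maximum principle. Condition \eqref{eq:choice} on the
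threshold and the ordering of controlled paths appear in
\cite[Section 4.1 and Lemma 5.1]{NPY}, the former going back to \cite{HPY}.
Differentiation in the threshold is used to select a candidate in
\cite[Section 3.3]{HPY}. Our contribution is to combine them so that no
verification step remains. No result of these papers is used in the proof.

Section \ref{sec:model} sets out the model, and Section \ref{sec:main} solves
the problem. Section \ref{sec:num} recomputes three thresholds reported in
\cite{CS}, and Section \ref{sec:concl} concludes. The one application of
It\^o's formula to a cost function is in the Appendix.

\section{The Model and the Control Problem}\label{sec:model}

Let $W$ be a Brownian motion with respect to a filtration
$\mathbb F=\{\mathcal F_t\}_{t\ge0}$ satisfying the usual conditions. Fix
$r,g_0\in\mathbb R$, positive constants $\sigma,\lambda,C,k,m,U_1,U_2$, and
$\alpha\in(0,1)$. Put $\beta=1-\alpha$.

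\begin{definition}
A fiscal policy is \emph{admissible} if it is $\mathbb F$-predictable and takes
values in $[-U_1,U_2]$. The set of admissible policies is $\mathcal U$.
\end{definition}

With interest rate $r$ and growth rate $g(u)=g_0-\alpha u$, the debt-to-GDP
ratio obeys $dX_t=X_t[(r-g_0-\beta u_t)\,dt+\sigma\,dW_t]$ with $X_0=x>0$.
That is,
\begin{equation}\label{eq:X}
X^{x,u}_t=x\exp\Big\{\big(r-g_0-\tfrac12\sigma^2\big)t
-\beta\int_0^tu_s\,ds+\sigma W_t\Big\}.
\end{equation}
The cost of a policy and the value function are
\[
J(x,u)=\E\int_0^\infty e^{-\lambda t}\big[C(X^{x,u}_t)^m+ku_t\big]\,dt,
\qquad v(x)=\inf_{u\in\mathcal U}J(x,u).
\]
The two extreme policies give the drift rates $\mu_1=r-g_0+\beta U_1$ and
$\mu_2=r-g_0-\beta U_2$. Set
\[
P_i(z)=\lambda-\mu_iz-\tfrac12\sigma^2z(z-1),\qquad i=1,2.
\]
Since $u\ge-U_1$, Eq.~\eqref{eq:X} yields
\begin{equation}\label{eq:moment}
e^{-\lambda t}\,\E\big[(X^{x,u}_t)^z\big]\le x^ze^{-P_1(z)t},\qquad z>0,
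\end{equation}
with equality for $u\equiv-U_1$. The following standing assumption therefore
says that the permanent maximal deficit has finite cost, and it makes every
$J(x,u)$ finite.

\begin{assumption}\label{ass}
$P_1(m)>0$.
\end{assumption}

In \cite{CS} it is assumed that
$\lambda>m(r-\bar g_1+U_1)+\frac12\sigma^2m(m-1)$, where $\bar g_1$ is a lower
bound for $g$ on $[-U_1,U_2]$. This implies Assumption \ref{ass}, because
$\bar g_1\le g_0+\alpha U_1$.

Each $P_i$ is a concave quadratic with $P_i(0)=\lambda>0$, so it has one root of
each sign. Let $p$ be the positive root of $P_1$ and $q$ the negative root of
$P_2$; these are $\gamma_2$ and $\bar\gamma_1$ in \cite{CS}. Put
\begin{equation}\label{eq:zeta}
\zeta_i=\frac1{P_i(m)},\qquad i=1,2.
\end{equation}
From $P_2(m)>P_1(m)>0$ we get $q<0<m<p$ and $\zeta_1>\zeta_2>0$.

We use two standard facts of stochastic calculus.
\begin{itemize}
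\item[(F1)] If $a:\mathbb R\to\mathbb R$ is bounded and Borel, then
$dY_t=a(Y_t)\,dt+\sigma\,dW_t$ has a unique strong solution from each initial
point \cite{Z}.
\item[(F2)] It\^o's formula for a function $f$ of a continuous semimartingale
remains valid when $f\in C^1$ and $f'$ is locally absolutely continuous, with
any Borel version of $f''$ \cite[Section 3.7]{KS}.
\end{itemize}

\section{The Optimal Threshold Policy}\label{sec:main}

For $c>0$, the threshold rule at level $c$ is
\[
u_c(x)=\begin{cases}-U_1,&0<x\le c,\\ U_2,&x>c.\end{cases}
\]
Let $Z^{x,c}$ be the ratio started at $x$ and controlled by this rule. It exists
by (F1), applied to its logarithm, and the policy $u_c(Z^{x,c}_t)$ is admissible.

We first evaluate these rules, using the expressions of \cite{CS} with the
threshold left free. Write $\delta=C(\zeta_1-\zeta_2)$ and
$\kappa=k(U_1+U_2)/\lambda$, and define
\begin{equation}\label{eq:w}
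w_c(x)=\begin{cases}
A_1(c)\,x^p+C\zeta_1x^m-kU_1/\lambda,&0<x\le c,\\[2pt]
A_2(c)\,x^q+C\zeta_2x^m+kU_2/\lambda,&x>c,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:A}
A_1(c)=\frac{(m-q)\delta c^m+q\kappa}{(q-p)\,c^p},\qquad
A_2(c)=\frac{(m-p)\delta c^m+p\kappa}{(q-p)\,c^q}.
\end{equation}
Let $h_c$ be the function given by the same formulas with $k=0$. The next lemma
says that $w_c$ is the total cost of the rule $u_c$, and that $h_c$ is the part
due to debt.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, for $x,c>0$, $s\ge0$ and $Z=Z^{x,c}$,
\begin{align}
\E\Big[\int_s^\infty e^{-\lambda t}\big[CZ_t^m+ku_c(Z_t)\big]dt
\,\Big|\,\mathcal F_s\Big]&=e^{-\lambda s}w_c(Z_s),\label{eq:cost}\\
\E\Big[\int_s^\infty e^{-\lambda t}CZ_t^m\,dt
\,\Big|\,\mathcal F_s\Big]&=e^{-\lambda s}h_c(Z_s).\label{eq:debt}
\end{align}
\end{lemma}

The proof is in Appendix \ref{app}. We now compare a well-placed threshold rule
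with an arbitrary policy.

\begin{proposition}\label{prop:exists}
Let $0<\alpha<1$ and let Assumption \ref{ass} hold. There is a level $c>0$ such
that the rule $u_c$ is optimal from every initial point. Thus $v=w_c$.
\end{proposition}

\begin{proof}
\emph{Placing the threshold.} For every $c$ the function $h_c$ is nondecreasing.
Indeed, let $x\le y$. By \eqref{eq:X}, the absolutely continuous function
$D_t=\log(Z^{x,c}_t/Z^{y,c}_t)$ has a.e.\ derivative
$-\beta[u_c(Z^{x,c}_t)-u_c(Z^{y,c}_t)]$, which is nonpositive wherever $D_t>0$.
As $D_0\le0$, we have $D_t\le0$ for all $t$. Hence $h_c(x)\le h_c(y)$, by
\eqref{eq:debt} with $s=0$.

The explicit formulas give $h_c(c)=c^mh_1(1)$, and $h_1(1)>0$ by
\eqref{eq:debt}. So we can choose $c>0$ with
\begin{equation}\label{eq:choice}
\beta m\,h_c(c)=k.
\end{equation}
For this level,
\begin{equation}\label{eq:sign}
\big(a-u_c(y)\big)\big(k-\beta m\,h_c(y)\big)\ge0
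\qquad\text{for all }y>0,\ a\in[-U_1,U_2],
\end{equation}
since both factors are nonnegative when $y\le c$ and nonpositive when $y>c$.

\emph{Comparing policies.} Fix $x>0$ and $u\in\mathcal U$. Put $Z=Z^{x,c}$ and
$\eta_t=u_t-u_c(Z_t)$. By \eqref{eq:X} and $e^z\ge1+z$,
\begin{equation}\label{eq:tangent}
(X^{x,u}_t)^m=Z_t^m\exp\Big\{-\beta m\int_0^t\eta_s\,ds\Big\}
\ \ge\ Z_t^m-\beta m\,Z_t^m\int_0^t\eta_s\,ds .
\end{equation}
The rule $u_c$ costs $w_c(x)$, by \eqref{eq:cost}. We insert \eqref{eq:tangent}
into $J(x,u)$, exchange the order of integration, and condition on
$\mathcal F_s$ using \eqref{eq:debt}:
\begin{align*}
J(x,u)-w_c(x)
&\ge\E\int_0^\infty\eta_s\Big(ke^{-\lambda s}
-\beta m\int_s^\infty e^{-\lambda t}CZ_t^m\,dt\Big)ds\\
&=\E\int_0^\infty e^{-\lambda s}\,\eta_s\big(k-\beta m\,h_c(Z_s)\big)\,ds .
\end{align*}
Fubini's theorem applies because $\eta$ is bounded and
$\int_0^\infty te^{-\lambda t}\E[Z_t^m]\,dt<\infty$ by \eqref{eq:moment}. The
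last integrand is nonnegative by \eqref{eq:sign}, so $J(x,u)\ge w_c(x)$.
\end{proof}

The main result follows by locating this level.

\begin{proposition}[Ceci--Semerari, with $\zeta_i$ as in \eqref{eq:zeta}]
\label{prop:main}
Let $0<\alpha<1$ and $m>0$, and let Assumption \ref{ass} hold. Set
\begin{equation}\label{eq:b}
b=\left[\frac{p\,q\,k\,(U_1+U_2)}
{C\lambda\,(q-m)(p-m)(\zeta_1-\zeta_2)}\right]^{1/m}.
\end{equation}
Then, with $A_1$ and $A_2$ as in \eqref{eq:A},
\[
v(x)=\begin{cases}
A_1(b)\,x^p+C\zeta_1x^m-kU_1/\lambda,&0<x\le b,\\[2pt]
A_2(b)\,x^q+C\zeta_2x^m+kU_2/\lambda,&x>b.
\end{cases}
\]
The feedback policy $u^*_t=u_b(Z^{x,b}_t)$, which equals $-U_1$ while the ratio
is at most $b$ and $U_2$ while it exceeds $b$, is optimal.
\end{proposition}

\begin{proof}
Let $c^*$ be the level given by Proposition \ref{prop:exists}. Every $w_c$ is
the cost of an admissible policy, so $w_{c^*}=v\le w_c$. Evaluating \eqref{eq:w}
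at $x=\min\{c,c^*\}$ gives $A_1(c^*)\le A_1(c)$ for all $c>0$. Hence $c^*$ is a
zero of
\[
A_1'(c)=\frac{(q-m)(p-m)\,\delta c^m-pq\kappa}{(q-p)\,c^{p+1}} .
\]
The only positive zero is $b$, so $c^*=b$.
\end{proof}

\begin{remark}\label{rem:zeta}
Lemma 3.4 and Eq.~(3.13) of \cite{CS} have $\mu_i(m-1)$ in the denominator of
$\zeta_i$, where \eqref{eq:zeta} has $\mu_im$. This is a slip in computing
$x(x^m)'$; Eq.~(3.7) of that paper has the correct factor. The correction is
forced. Since $q<0<m<p$, any formula of the shape \eqref{eq:w} for $v$ must have
\[
\zeta_1=\lim_{x\to0}\frac{v(x)+kU_1/\lambda}{Cx^m},\qquad
\zeta_2=\lim_{x\to\infty}\frac{v(x)}{Cx^m},
\]
and these limits are $1/P_1(m)$ and $1/P_2(m)$ by Proposition \ref{prop:main}.
The printed values are $1/(P_i(m)+\mu_i)$, and $\mu_1,\mu_2$ cannot both vanish.
\end{remark}

\begin{remark}
Three further facts come with little extra work.
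\begin{itemize}
\item[(i)] The optimal policy is unique up to $dt\otimes d\mathbb P$-null sets.
An optimal $u$ must give equality in \eqref{eq:tangent} almost everywhere. Then,
almost surely, $\int_0^t\eta_s\,ds=0$ for all $t$.
\item[(ii)] The $C^2$ fit imposed in \cite{CS} is a consequence of optimality.
By \eqref{eq:A}, $w_c''(c+)-w_c''(c-)=(p-q)c^{p-1}A_1'(c)$, which vanishes at
$c=b$.
\item[(iii)] If instead $\alpha\ge1$, then \eqref{eq:X} shows that
$u\equiv-U_1$ minimizes both $X^{x,u}_t$ and $ku_t$ along every path. When
$P_1(m)>0$ this gives $v(x)=C\zeta_1x^m-kU_1/\lambda$, and we recover
\cite[Proposition 3.3]{CS}.
\end{itemize}
\end{remark}

\section{Numerics}\label{sec:num}

The correction in Remark \ref{rem:zeta} has a visible effect on the threshold.
Table \ref{tab} evaluates \eqref{eq:b} for three scenarios from
\cite[Section 4]{CS}. The last column lists the values reported there, which are
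those produced by the printed constants. The ranking of the three economies is
unchanged, but each should switch to surpluses at a ratio about thirty percent
lower.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Scenario & $r$ & $g_0$ & $\sigma$ & $k$ & $b$ from \eqref{eq:b}
& $b$ in \cite{CS}\\
\midrule
Baseline       & $0.10$ & $0.020$ & $0.25$ & $0.10$ & $0.889$ & $1.28$\\
Strong economy & $0.04$ & $0.030$ & $0.20$ & $0.05$ & $0.632$ & $0.9$\\
Weak economy   & $0.29$ & $0.005$ & $0.60$ & $0.30$ & $1.486$ & $2.2$\\
\bottomrule
\end{tabular}
\medskip
\caption{Thresholds for $U_1=U_2=C=1$, $\alpha=0.5$, $m=2$, $\lambda=8$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

For $0<\alpha<1$ and under Assumption \ref{ass}, the solution comes down to a
marginal comparison. An extra unit of surplus costs $k$, and at debt ratio $x$
it saves $\beta m\,h_b(x)$ in future debt costs, to first order. The saving is
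nondecreasing in $x$ and equals the cost at $x=b$. Convexity of the exponential
turns this first-order balance into optimality among all admissible policies.

\appendix
\section{Proof of Lemma \ref{lem}}\label{app}

By \eqref{eq:A},
\[
A_2(c)c^q-A_1(c)c^p=\delta c^m-\kappa,\qquad
qA_2(c)c^q-pA_1(c)c^p=m\delta c^m .
\]
These identities say that the two branches of $w_c$ have the same value and
slope at $c$. So $w_c'$ is locally Lipschitz; we set $w_c''(c)=w_c''(c-)$.

The operator $f\mapsto\lambda f-\mu_ixf'-\frac12\sigma^2x^2f''$ multiplies $x^z$
by $P_i(z)$. Since $P_1(p)=P_2(q)=0$, $P_i(m)\zeta_i=1$ and $P_i(0)=\lambda$, it
sends the $i$th branch of $w_c$ to the running cost $Cx^m+ku_c(x)$ on the
interval of that branch. Hence (F2), applied to $y\mapsto w_c(e^y)$ and
$\log Z$, gives for $T\ge s$
\begin{align*}
e^{-\lambda s}w_c(Z_s)
={}&e^{-\lambda T}w_c(Z_T)
+\int_s^Te^{-\lambda t}\big[CZ_t^m+ku_c(Z_t)\big]dt\\
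&-\sigma\int_s^Te^{-\lambda t}Z_tw_c'(Z_t)\,dW_t .
\end{align*}
As $q<0<p$, both $|w_c(x)|$ and $|xw_c'(x)|$ are bounded by a constant times
$1+x^m$. By \eqref{eq:moment} with $z=2m$, the stochastic integral has zero mean
given $\mathcal F_s$. By \eqref{eq:moment} with $z=m$ and Assumption \ref{ass},
the first term on the right tends to $0$ in $L^1$ as $T\to\infty$, and the
second converges in $L^1$. Conditioning on $\mathcal F_s$ and letting
$T\to\infty$ proves \eqref{eq:cost}. The process $Z$ does not depend on $k$, and
we have not used $k>0$. Taking $k=0$ therefore gives \eqref{eq:debt}. \qed

\begin{thebibliography}{99}

\bibitem{BSW} V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen,
Some solvable stochastic control problems, \emph{Stochastics} 4 (1980).

\bibitem{BC} M.~Brachetta and C.~Ceci,
A stochastic control approach to public debt management,
\emph{Math. Financ. Econ.} 16 (2022).

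\bibitem{CH} A.~Cadenillas and R.~Huam\'an-Aguilar,
Explicit formula for the optimal government debt ceiling,
\emph{Ann. Oper. Res.} 247 (2016).

\bibitem{CK} A.~Cadenillas and I.~Karatzas,
The stochastic maximum principle for linear convex optimal control with random
coefficients, \emph{SIAM J. Control Optim.} 33 (1995), 590--624.

\bibitem{CS} C.~Ceci and L.~Semerari,
Explicit solution to a government debt reduction problem: a stochastic control
approach, arXiv:2512.15296 (2025).

\bibitem{F} G.~Ferrari,
On the optimal management of public debt: a singular stochastic control problem,
\emph{SIAM J. Control Optim.} 56 (2018).

\bibitem{FR} G.~Ferrari and N.~Rodosthenous,
Optimal control of debt-to-GDP ratio in an $N$-state regime switching economy,
\emph{SIAM J. Control Optim.} 58 (2020).

\bibitem{H} U.~G. Haussmann,
Some examples of optimal stochastic controls or: the stochastic maximum
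principle at work, \emph{SIAM Rev.} 23 (1981).

\bibitem{HPY} D.~Hern\'andez-Hern\'andez, J.-L. P\'erez and K.~Yamazaki,
Optimality of refraction strategies for spectrally negative L\'evy processes,
\emph{SIAM J. Control Optim.} 54 (2016); arXiv:1504.03496.

\bibitem{KS} I.~Karatzas and S.~E. Shreve,
\emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{NPY} K.~Noba, J.-L. P\'erez and K.~Yamazaki,
Refraction strategies in stochastic control: optimality for a general L\'evy
process model, arXiv:2308.08183 (2023).

\bibitem{Z} A.~K. Zvonkin,
A transformation of the phase space of a diffusion process that removes the
drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

\end{thebibliography}
\end{document}
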